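# The Cost of Long Queries in String Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Li modeled shotgun sequencing as learning a string of length $n$ from random substrings, or reads, of length $l$. For fixed error they showed that $O(n\log^2 n/l)$ examples suffice to answer queries as long as the reads, and they asked whether longer queries can be answered.

We answer this question for uniformly placed reads and positive queries, arbitrary negative examples, and fixed error rates. Let the queries have length $\lfloor\rho l\rfloor$ with $\rho>1$ fixed. Let $\epsilon$ and $\zeta$ be the permitted rates of false negatives and false positives, with $\epsilon+\zeta<1$, and put
$$E=\max_{t\ge1}\frac{\lceil t\rho-\epsilon/(1-\zeta)\rceil}{t}.$$
For read lengths between $C\log n$ and a fixed power of $n$, we construct strings on which every learner needs $\Omega(n^E/l)$ examples, even if it is given all the reads. For all but countably many $\rho$, a polynomial time algorithm with a randomized hypothesis matches this bound up to a constant factor. Thus the optimal exponent is a staircase function of the query length. We also show that, for $\log^2n\le l\le\sqrt n$ and queries of length $l+\Delta$ with $\Delta$ at most a small multiple of $l$, a sample of size $(n/l)\log^{O(1)}n$ suffices if and only if $\Delta=O(l\log\log n/\log n)$.

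**Key words:** String Learning, DNA Sequencing, Sample Complexity, Lower Bound, Substring Spectrum.

## 1 Introduction

A sequencing machine sees a long DNA molecule only through short pieces, called *reads*, taken from unknown positions. When the molecule has long repeats, even the complete collection of its reads may fail to determine it [14]. Fortunately, many questions about a molecule only ask whether some given sequence occurs in it, and one may hope to answer most of these without knowing the whole molecule.

Jiang and Li [7] made this hope precise in Valiant's learning model [15]. The target is a string of length $n$. Its positive examples are reads of length about $l$, and its negative examples are strings that do not occur in it. Using an approximation algorithm for shortest common superstrings, they proved that $O(n\log^2n/(l\epsilon))$ examples give error $\epsilon$.

That guarantee concerns queries as long as the reads. But the read length is set by the machine, while the query length is set by the biologist. In their last section, Jiang and Li observe that shorter queries can also be handled if positive examples are placed uniformly, with no new assumption on the negative examples. They leave the case of longer queries open. We divide it into two questions:

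(a) How many examples are needed when queries are $\rho$ times as long as reads?

(b) By how much may queries exceed reads before a sample of size $(n/l)\log^{O(1)}n$ ceases to be enough?

For (a) we prove a lower bound of $\Omega(n^E/l)$, with $E$ as in the abstract. It holds for $C\log n\le l\le n^{1/t}/C$, where $t$ is the denominator of $E$ and $C$ is a constant. It uses no complexity assumption and places no restriction on the form of the hypothesis. For all but countably many $\rho$ we match it in polynomial time, with a hypothesis that may toss a coin. When both error rates are ten percent, for example, the answer is $\Theta(n^E/l)$ with the following exponents.

| $\rho$ | 1.03 | 1.04 | 1.08 | 1.12 | 1.9 | 2.04 | 2.12 |
|---|---|---|---|---|---|---|---|
| $E$ | 5/4 | 4/3 | 3/2 | 2 | 2 | 7/3 | 3 |

So queries twelve percent longer than the reads already force a quadratic sample, and queries ninety percent longer cost no more in order of magnitude.

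For (b), with $\log^2 n\le l\le\sqrt n$, the threshold for the excess length has order $l\log\log n/\log n$.

We also show that, in the range of (a), any set of strings that is computed from the reads and contains a fixed fraction of the long substrings has worst-case total length $\Omega(n^\rho)$. Hence better approximations of the shortest superstring, a line of work begun in [2], cannot extend the method of [7] to long queries.

Much of the later theory of shotgun sequencing concerns exact recovery. Motahari, Bresler and Tse [11] treat random targets, and Bresler, Bresler and Tse [4] give conditions in terms of the repeats of a given target. Closest in spirit to our problem is the work of Shomorony *et al.* [13] on partial assembly. They measure the remaining ambiguity by the number of Eulerian cycles in an assembly graph, which is a global quantity, whereas we need the ambiguity of a typical window. Learning a string from adaptively chosen queries [5] and learning a pattern from texts that contain it [6] are different problems. We know of no earlier lower bound for (a), and of no upper bound beyond the observation that cutting a query into $\lceil\rho\rceil$ pieces leaves at most $n^{\lceil\rho\rceil}$ possibilities.

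Section 2 defines the model and the exponent. Section 3 constructs the hard targets. Section 4 gives the algorithm and explains why no target is worse than these. Section 5 discusses limitations and open problems.

## 2 Modeling Long Queries

**Notation:** Strings are over the four nucleotides, three of which we rename $0,1,2$. We call $0$ the *blank*. For a string $c$ of length $n$, let $D_k(c)$ be the distribution of the substring of length $k$ that starts at a uniformly chosen one of the $n-k+1$ possible positions. The *$l$-spectrum* of $c$ is the multiset of its substrings of length $l$. We write $\log$ for $\log_2$.

Throughout, we fix $\epsilon,\zeta>0$ with $\epsilon+\zeta<1$, and $0<\delta\le1/2$. We put
$$\theta=\frac{\epsilon}{1-\zeta}.$$
Constants may depend on these numbers and on any other parameter declared fixed, but not on $n$ or $l$.

**Definition 1** *Long Query Problem. The learner knows $n$ and $l\le L$. For an unknown target $c$ of length $n$, it may draw reads from $D_l(c)$. It may also draw negative examples from an unknown distribution $D^-$ on strings of length $L$ that do not occur in $c$. It outputs a hypothesis $h$, which accepts a query $x$ with probability $h(x)\in[0,1]$. It succeeds if*
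$$\mathbf E_{x\sim D_L(c)}[1-h(x)]\le\epsilon\qquad\text{and}\qquad \mathbf E_{x\sim D^-}[h(x)]\le\zeta .$$
*A learning algorithm must succeed with probability at least $1-\delta$ for every $c$ and $D^-$. We write $m(n,l,L)$ for the least number of examples with which this is possible.*

This is the setting proposed for shorter queries in [7, Section 5], with two extra freedoms. The two error rates may differ, and the hypothesis may be arbitrary and randomized. Our lower bounds therefore apply in particular to the hypotheses of [7], which are finite sets of strings and accept the substrings of their members.

**Definition 2** *For $x>0$ and $0<y<1$, let*
$$E(x,y)=\max_{t=1,2,\dots}\frac{\lceil tx-y\rceil}{t}.$$
*Equivalently, $E(x,y)$ is the largest fraction $s/t$ with $s-tx<1-y$.*

To see what this means, place $t$ equally spaced marks per read length. If $0\le s-t\rho<1$, a window $\rho$ times as long as a read contains $s$ marks with probability $1-(s-t\rho)$. Thus $E(\rho,\theta)$ is the largest ratio of marks per query to marks per read that occurs with probability greater than $\theta$.

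**Lemma 1** *The maximum exists, and:*

*(i) $x\le E(x,y)\le\lceil x\rceil$ and $E(x+1,y)=E(x,y)+1$. If $x$ is irrational, then $E(x,y)>x$.*

*(ii) If $0\le y'-y\le x'-x$, then $E(x,y)\le E(x',y')$.*

*(iii) Suppose $tx-y$ is not an integer for any $t\ge1$. Then $E(x',y)\to E(x,y)$ as $x'$ decreases to $x$. If also $E(x,y)>x$, then $E(x',y)=E(x,y)$ for all $x'$ close to $x$.*

**Proof.** If $x$ is rational, some term equals $x$. If $x$ is irrational, some $tx$ has fractional part greater than $y$, and that term exceeds $x$. The $t$th term is less than $x+1/t$, so the maximum exists. The rest of (i), and (ii), hold term by term. For (iii), fix $t_0$. The terms with $t\le t_0$ are constant near $x$, and the others are less than $x'+1/t_0$. Now take $t_0$ large. $\square$

## 3 A Lower Bound for Long Queries

**Theorem 2** *Fix $\rho>1$, and write $E(\rho,\theta)=s/t$ in lowest terms. There is a constant $C$ with the following property. If $n\ge C$, $C\log n\le l\le n^{1/t}/C$ and $L=\lfloor\rho l\rfloor$, then every learning algorithm needs at least $n^{s/t}/(Cl)$ negative examples, even if it is given the $l$-spectrum of the target.*

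Our targets consist of short markers separated by long blank gaps. A read meets at most $t$ markers, and every possible pattern of $t$ markers occurs equally often. A hard query contains $s$ markers, and only a few patterns of $s$ markers occur. Information is stored both in the markers and in the lengths of the gaps. The gap lengths are what give the correct dependence on $l$.

### 3.1 The Targets

Let $s>t\ge1$ and $q,g\ge1$ be integers, with $g\le l$. Put
$$d=\lceil l/t\rceil,\qquad w=\lceil\log q\rceil+1,\qquad \lambda=d+w+g .$$
Choose $q$ strings in $\{1,2\}^w$ and call them *markers*. A *gap* is one of the $g$ strings $0^d,\dots,0^{d+g-1}$. A *$k$-chain* consists of $k$ markers separated by $k-1$ gaps. The numbers of $t$-chains and of $s$-chains are
$$N=q^tg^{t-1}\qquad\text{and}\qquad R=q^sg^{s-1}.$$
We assume $N(4l+s\lambda)\le n/2$. Then $W=\lfloor(n/N-4l)/\lambda\rfloor$ is at least $2s$.

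A *step* is a gap followed by a marker. A *switch* is a map $\tau$ from $t$-chains to steps such that sending $u$ to the last $t$-chain of $u\,\tau(u)$ permutes the $t$-chains. Switches are easy to describe.

- For $t\ge2$, put two $t$-chains in the same class if they end in the same $(t-1)$-chain. A class has $qg$ members, and $\tau$ is a switch exactly when it maps each class bijectively onto the $qg$ steps.
- For $t=1$, the markers of the $q$ steps $\tau(u)$ must be distinct, and their gaps are arbitrary.

Choose switches $\tau_t,\dots,\tau_{W-1}$ independently and uniformly. Grow one *strand* from each $t$-chain by the following rule: when the strand has $j<W$ markers and ends in the $t$-chain $u$, append $\tau_j(u)$. This gives $N$ strands $z_1,\dots,z_N$, each a $W$-chain. For each $j$ with $t\le j\le W$, every $t$-chain occupies markers $j-t+1,\dots,j$ in exactly one strand. The target is
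$$c=0^{2l}z_1\,0^{2l}z_2\cdots0^{2l}z_N\,0^{2l},$$
padded with blanks to length $n$. This is possible because $N(W\lambda+4l)\le n$.

The strands contain $M=N(W-s+1)$ occurrences of $s$-chains. List them, with repetitions, as $v_1,\dots,v_M$. By the choice of $W$,
$$\frac{n-N(4l+s\lambda)}{\lambda}\le M\le\frac n\lambda. \tag{1}$$

We use two operations on a switch $\tau_j$. For $t\ge2$, an *exchange* swaps the steps assigned to two chains of one class. For $t=1$, it swaps the markers of two steps and leaves their gaps in place. In both cases, the effect is that two strands trade their tails. A *stretch*, used only for $t=1$, changes the gap of one step, and its effect is to change one gap in one strand. Any choice of switches can be turned into any other by these operations.

**Lemma 3** *All choices of switches give the same $l$-spectrum.*

**Proof.** We use Ukkonen's observation [14] that trading tails after a long common substring preserves the spectrum. The total number of windows is fixed, so it suffices to consider windows other than $0^l$. Each of them meets only one strand. They are therefore the non-blank windows of the strings $0^lz_i0^l$.

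An exchange replaces two such strings $\alpha x\beta$ and $\alpha'x\beta'$ by $\alpha x\beta'$ and $\alpha'x\beta$. For $t\ge2$ we may take $x=0^du0^d$, where $u$ is the common $(t-1)$-chain. For $t=1$ we may take $x=0^d$. In both cases $|x|\ge td\ge l$. No window of length $l$ extends beyond both ends of $x$, so the multiset of windows is unchanged.

A stretch changes a blank run whose length is at least $l$ both before and after. This affects only copies of $0^l$. $\square$

The next lemma says that, to any fixed test, the chains $v_i$ look like a uniform sample. Its proof is the usual martingale argument for random permutations [9, 10].

**Lemma 4** *Let $\phi$ map $s$-chains to $[0,1]$, and let $\bar\phi$ be its average over all $R$ chains. For $\kappa>0$,*
$$\Pr\Big[\sum_{i=1}^M\phi(v_i)\ge(\bar\phi+\kappa)M\Big]\le\exp\Big(-\frac{\kappa^2M}{36(s-t)^2}\Big).$$

**Proof.** Call the sum $\Phi$. Consider the $N$ chains that begin at the $k$th markers of the strands. Their initial $t$-chains take every value once. Each $t$-chain is then extended by $s-t$ independent switches, and each value $\tau_j(u)$ is a uniform step. Hence $\mathbf E\Phi=M\bar\phi$.

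After an exchange in $\tau_j$, an $s$-chain is unchanged or merely moves to the other strand, unless it includes both marker $j-t+1$ and marker $j+1$. There are at most $s-t$ such chains in each of the two strands. So an exchange changes $\Phi$ by at most $2(s-t)$. Similarly, a stretch changes it by at most $s-t$.

Reveal the $N(W-t)\le2M$ values $\tau_j(u)$ one at a time. Given the past, let $y$ and $y'$ be two possibilities for the next value $\tau_j(u)$. There is a bijection from the completions with $\tau_j(u)=y$ to those with $\tau_j(u)=y'$. Namely, exchange with the unrevealed entry that holds $y'$. For $t=1$, exchange with the entry that holds the marker of $y'$, if this is a different entry, and then stretch $\tau_j(u)$.

Thus the conditional expectations of $\Phi$ form a martingale whose differences are at most $3(s-t)$ in absolute value. Azuma's inequality [10] states that a martingale with $J$ differences bounded by $D$ rises by at least $r$ with probability at most $\exp(-r^2/(2JD^2))$. Take $r=\kappa M$. $\square$

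### 3.2 The Hard Queries

Suppose that $L\le sd$ and that
$$K=L-(s-1)d-s(w+g)$$
is positive. Every $s$-chain $v$ satisfies $(s-1)d\le|v|\le L-K$. For $0\le o<K$, define
$$Q(v,o)=0^o\,v\,0^{L-o-|v|}.$$
These $RK$ strings are distinct, and each has at most $d$ blanks at either end. See Figure 1.

```
target  ....##..........##..........##..........##....
read      [------------------]
query     [----------------------------]
```
Figure 1: A read and a hard query, for $t=2$ and $s=3$.

Every marker of $c$ has at least $d$ blanks on both sides. So the strings $Q(v_i,o)$ occur in $c$, at $MK$ different positions. Conversely, suppose $Q(v,o)$ occurs in $c$. The non-blank runs of $c$ all have length $w$, and every gap is shorter than $2l$. Hence $v$ lies within one strand and is one of the $v_i$.

**Lemma 5** *Let $\theta<p\le1$, and put*
$$\kappa=\frac{1-\zeta-\epsilon/p}{2}>0,\qquad \sigma=\frac{\kappa^2}{36(s-t)^2}.$$
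*Suppose that $L\le sd$, $MK\ge pn$, $M\le\kappa R$ and $\sigma M\ge2$. Then every learning algorithm needs more than $\sigma R/4$ negative examples, even if it is given the $l$-spectrum.*

**Proof.** Let $U$ be the uniform distribution on the strings $Q(v,o)$. Draw $c$ as above, and let $D_c^-$ be $U$ conditioned on not occurring in $c$. The excluded event has probability at most $M/R\le\kappa\le1/2$.

For a hypothesis $h$, put $\phi(v)=\frac1K\sum_oh(Q(v,o))$. Suppose $h$ succeeds for $c$ and $D_c^-$. The condition on false positives gives
$$\bar\phi=\mathbf E_U[h]\le\zeta+\kappa .$$
The condition on false negatives gives $K\sum_i(1-\phi(v_i))\le\epsilon n\le\epsilon MK/p$. Therefore
$$\sum_i\phi(v_i)\ge(1-\epsilon/p)M=(\zeta+2\kappa)M\ge(\bar\phi+\kappa)M. \tag{2}$$

Suppose the learner uses $m\le\sigma R/4$ negative examples. Consider a second experiment in which these examples come from $U$ instead of $D_c^-$. On a sample for which the learner is undefined, let it output any fixed hypothesis. By Lemma 3, the spectrum and the reads are independent of the switches. So in the second experiment $h$ is independent of the switches, and by Lemma 4 the event (2) has probability at most $e^{-\sigma M}$.

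For each $c$, a sequence of $m$ negative examples is at most $(1-M/R)^{-m}\le e^{2mM/R}$ times as likely in the real experiment as in the second one. The real probability of success, averaged over $c$, is therefore at most
$$e^{2mM/R-\sigma M}\le e^{-\sigma M/2}\le1/e<1-\delta .$$
Hence the learner violates its guarantee on some $c$. $\square$

### 3.3 Choosing the Parameters

**Proof of Theorem 2.** By Lemma 1, $s/t\ge\rho>1$. Moreover $0\le s-t\rho<1-\theta$, since reducing a fraction to lowest terms preserves these inequalities. Put $p_0=1-(s-t\rho)$ and fix $p$ with $\theta<p<p_0$. For a small constant $\gamma>0$, take
$$g=\lfloor\gamma l\rfloor,\qquad q=\lfloor\gamma n^{1/t}/l\rfloor .$$
If $C$ is large in terms of $\gamma$, then $g,q\ge1$ and $w\le\gamma l$. Hence
$$N\le\gamma n/l,\qquad R\ge(\gamma/2)^{2s-1}n^{s/t}/l .$$
Also $L\le\rho l\le sd$. With implied constants depending only on $s$ and $t$, we have
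$$\lambda=(1+O(\gamma))\frac lt,\qquad K\ge(p_0-O(\gamma))\frac lt,\qquad N(4l+s\lambda)=O(\gamma n).$$
So for small enough $\gamma$ the construction is defined, and (1) gives $MK\ge pn$.

Fix such a $\gamma$. By (1), $M=\Theta(n/l)$. Since $n/l\ge C$ and $M/R=O(n^{1-s/t})$, a large $C$ ensures $\sigma M\ge2$ and $M\le\kappa R$. Lemma 5 now applies. $\square$

Lemma 5 depends on $s-t$ rather than on $s$. We may therefore let $t$ grow, and so treat queries that are barely longer than the reads.

**Theorem 6** *There is a constant $C$ such that, if $n\ge C$, $\log^2n\le l\le\sqrt n$ and*
$$\frac{Cl\log\log n}{\log n}\le\Delta\le\frac lC,$$
*then $m(n,l,l+\Delta)\ge\dfrac{n}{Cl}\,n^{\Delta/(3l)}$.*

**Proof.** Put $p=(1+\theta)/2$. We choose a small constant $\gamma>0$ and then a large $C$. Take
$$t=\lfloor l/\Delta\rfloor,\quad s=t+1,\quad g=1,\quad x=(\gamma n/l)^{1/t},\quad q=\lfloor x\rfloor .$$
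Then $C-1\le t\le\log n$. Since $\gamma n/l\ge n^{1/3}$, we have
$$x\ge n^{\Delta/(3l)}\ge(\log n)^{C/3}\ge2t .$$
Thus $q^t\ge x^t(1-t/x)\ge x^t/2$. It follows that $N\le\gamma n/l$ and $R=qN\ge\gamma nx/(4l)$.

We have $\Delta\le d$, so $L=l+\Delta\le sd$. Also $w\le(\log n)/t+2$ and $td\le l+t$, so $K\ge\Delta-9\log n$. Since $\Delta\ge C\log n$, we get
$$K\ge(1-O(1/C))\Delta,\qquad \Delta\le\lambda\le(1+O(1/C))\Delta,\qquad s\lambda\le4l .$$
Hence $N(4l+s\lambda)\le8\gamma n$, and (1) gives $MK\ge pn$ for small $\gamma$ and large $C$.

Finally, $\sqrt n/4\le M\le n/\Delta\le(n/l)\log n$. So $\sigma M\ge2$ and $M/R\le4\log n/(\gamma x)\le\kappa$. Lemma 5 gives the bound. $\square$

## 4 Answering Long Queries Efficiently

In Section 3 the information in the target was spread in equal amounts at nearly equal distances. We now show that, apart from exceptional values of $\rho$, no other arrangement is harder.

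**Theorem 7** *Fix $\rho'>\rho>1$. There is a constant $C$ such that, for $C\le l\le n/C$ and $L=\lfloor\rho l\rfloor$, the Long Query Problem has a learning algorithm that runs in time polynomial in $n$ and uses at most $Cn/l$ reads and $Cn^{E(\rho',\theta)}/l$ negative examples.*

### 4.1 The Algorithm

The algorithm generates many candidates, each a little longer than a query, and lets the negative examples eliminate false ones. The candidates come from a Markov approximation of the target. That device goes back to Shannon [12], and it is used in databases to estimate the frequencies of long patterns from those of short ones; see for example [8]. Elimination is the classical method of [15]. What we have to find is the right number of candidates.

A *block* is a string of $b$ letters. The algorithm has positive integer parameters $a,b,B$ such that, with $P=B+a$,
$$(B+1)b\le l\qquad\text{and}\qquad L+b\le Pb. \tag{3}$$
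It also has real parameters $T\ge0$, $\Lambda\ge2$ and $0<\xi\le\zeta$. Put
$$\Gamma=(4\Lambda^2)^{a+1},\qquad Z=\lceil\Lambda^2\Gamma e^Tn/b\rceil .$$

**Walk-and-Prune:**

(1) Draw $\lceil\Lambda n/b\rceil$ reads. From each read, take the strings of $B$ blocks that start at offsets $0,\dots,b-1$. Let $X$ be the multiset of all these strings.

(2) Generate $Z$ *candidates* independently, as follows. Start with a uniform member of $X$. Then, $a$ times, choose uniformly a member of $X$ whose first $B-1$ blocks equal the last $B-1$ blocks of the current string, and append its last block. If there is no such member, discard this candidate.

(3) Draw $\lceil(Z\ln2+\ln(2/\delta))/\xi\rceil$ negative examples. Delete every candidate that contains one of them.

(4) Accept every substring of a remaining candidate. Accept any other query with probability $\zeta-\xi$.

For the analysis, regard $c$ as a circular string with positions $0,\dots,n-1$. Let $c[i,k]$ be the string of $k$ blocks that starts at position $i$. Let $f(x)$ be the fraction of positions at which $x$ occurs, so that $f=1$ on the empty string. Define
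$$\mu(i)=\ln\frac{f(c[i-(B-1)b,\,B-1])}{f(c[i-(B-1)b,\,B])}\ge0,\qquad S(i)=\sum_{j=0}^{a-1}\mu(i+jb).$$
Thus $\mu(i)$ is the surprise of the block at $i$, given the $B-1$ blocks before it.

We will twice use the following form of Markov's inequality, familiar from [1]. For probability distributions $\pi$ and $\pi'$ on a finite set,
$$\mathbf E_{x\sim\pi}\frac{\pi'(x)}{\pi(x)}\le1,\qquad\text{and hence}\qquad\Pr_{x\sim\pi}[\pi'(x)>\Lambda\pi(x)]\le\frac1\Lambda. \tag{4}$$

**Lemma 8** *Fix $a$ and $0<\theta_0<\theta_1<\theta$. There are constants $\Lambda$ and $\xi$, independent of $b$, $B$ and $T$, with the following property. Suppose that (3) holds, that $Pb\le n/\Lambda$, and that $S(i)>T$ for at most $\theta_0n$ positions $i$. Then:*

*(i) With probability at least $1-\delta/2$, the candidates that are substrings of $c$ contain all queries except for a set of $D_L(c)$-probability at most $\theta_1$.*

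*(ii) With probability at least $1-\delta$, Walk-and-Prune succeeds. It uses $O(n/b)$ reads and $O(e^Tn/b)$ negative examples.*

**Proof.** Let $\hat f$ be the distribution of a uniform member of $X$. For a string $u$ of $B-1$ blocks, let $\hat f(u)$ be the probability that this member begins with $u$. Note that $|X|\le2\Lambda n$.

Call position $i$ *covered* if some read was drawn from a position in $(i-b,i]$. If $b-1\le i\le n-l$, then $i$ is uncovered with probability at most $e^{-\Lambda}\le1/\Lambda$. There are at most $2l\le2n/\Lambda$ other positions. So the expected fraction of uncovered positions is at most $3/\Lambda$.

If at least half of the occurrences of a string $x$ of $B$ blocks start at covered positions, then $\hat f(x)\ge f(x)/(4\Lambda)$. The remaining strings start at no more than twice as many positions as are uncovered. Together with (4), this shows that the two inequalities
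$$\hat f(c[i,B])\ge\frac{f(c[i,B])}{4\Lambda},\qquad \hat f(c[i,B-1])\le\Lambda f(c[i,B-1]) \tag{5}$$
both hold outside an expected fraction $7/\Lambda$ of the positions.

Call $i$ *good* if $i+Pb\le n$, if (5) holds at each of $i,i+b,\dots,i+ab$, and if $S(i+Bb)\le T$. The fraction of positions that are not good is at most $\theta_0+Y_1$, where $Y_1\ge0$ and $\mathbf EY_1\le(7a+8)/\Lambda$.

For good $i$, the string $c[i,P]$ is a substring of the linear string $c$. Given the reads, one trial of step (2) produces it with probability
$$\hat f(c[i,B])\prod_{j=1}^a\frac{\hat f(c[i+jb,B])}{\hat f(c[i+jb,B-1])}\ \ge\ \frac{f(c[i,B])\,e^{-S(i+Bb)}}{\Gamma}\ \ge\ \frac{f(c[i,B])\,e^{-T}}{\Gamma}. \tag{6}$$

Call $i$ *served* if at least $b/\Lambda$ positions of the circular interval $(i-b,i]$ are good. The average over $i$ of the fraction of good positions in this interval is the overall fraction of good positions. Hence the fraction of unserved positions is at most $\theta_0+Y_1+1/\Lambda$.

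Let $i$ be served. For each good $i'\in(i-b,i]$, the string $c[i',P]$ contains the query that starts at $i$, by (3). These strings need not be distinct. However, if one of them arises from $k$ values of $i'$, then its first $B$ blocks have frequency at least $k/n$. Summing (6) over the distinct strings, one trial produces one of them with probability at least $be^{-T}/(\Lambda\Gamma n)$. So all $Z$ trials fail with probability at most $e^{-\Lambda}\le1/\Lambda$.

Altogether, the queries that lie in no candidate occurring in $c$ start at no more than $(\theta_0+Y)n$ positions, where $Y\ge0$ and $\mathbf EY\le(7a+10)/\Lambda$. With probability at least $1-\delta/2$ we have $Y\le2(7a+10)/(\delta\Lambda)$. Since $n-L+1\ge(1-1/\Lambda)n$, a large enough $\Lambda$ gives (i).

For (ii), choose $\xi\in(0,\zeta]$ with $\theta_1(1-\zeta+\xi)\le\epsilon$. This is possible because $\theta(1-\zeta)=\epsilon$. Substrings of $c$ are never deleted, so in the event of (i) the rate of false negatives is at most $\epsilon$.

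For false positives we use the counting argument of [3]. There are at most $2^Z$ subsets of the candidates. If the substrings of a subset have $D^-$-probability greater than $\xi$, then the whole subset survives step (3) with probability at most $2^{-Z}\delta/2$. So with probability at least $1-\delta/2$, the rate of false positives is at most $\xi+(\zeta-\xi)=\zeta$. $\square$

### 4.2 Bounding the Surprise of a Query

It remains to find a threshold $T$ that works for every target. We first show that a stretch as long as a read rarely carries much more than $\ln n$ surprise.

**Lemma 9** *Let $\Lambda_0\ge1$. For all but a fraction $B/\Lambda_0$ of the positions $i$,*
$$\sum_{j=0}^{B-1}\mu(i+jb)\le\ln n+B\ln\Lambda_0 .$$
*Moreover, the average of $\mu$ is at most $(\ln n)/B$.*

**Proof.** Fix $0\le j<B$ and let $i$ be uniform. Write the string of $B$ blocks that ends with the block at $i+jb$ as $uxv$, where $x=c[i,j]$ and $v$ is one block. This string has distribution $f$. On strings of $B$ blocks, split in the same way, define
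$$\pi'(uxv)=\frac{f(ux)f(xv)}{f(x)},$$
with value $0$ when $f(x)=0$. This is a probability distribution, since $\sum_uf(ux)=\sum_vf(xv)=f(x)$. Now
$$\mu(i+jb)=\ln\frac{f(ux)}{f(uxv)}=\ln\frac{f(c[i,j])}{f(c[i,j+1])}+\ln\frac{\pi'(uxv)}{f(uxv)}.$$
Summed over $j$, the first terms telescope to $-\ln f(c[i,B])\le\ln n$. By (4), each second term exceeds $\ln\Lambda_0$ with probability at most $1/\Lambda_0$. By (4) and Jensen's inequality, its mean is at most $0$. Both claims follow. $\square$

The staircase comes from the next lemma. Its proof finds a periodic orbit of a map of a finite circle, and the fraction $s/t$ plays the role of a rotation number.

**Lemma 10** *Let $H>0$ and $0<y<1$. Let $\mu_0,\dots,\mu_{a+B-2}$ be nonnegative numbers, any $B$ consecutive ones of which have sum at most $H$. Then at most $yB$ of the indices $j\in\{0,\dots,B-1\}$ satisfy*
$$\mu_j+\dots+\mu_{j+a-1}>E(a/B,y)\,H .$$

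**Proof.** Call such indices *heavy* and the other indices in $\{0,\dots,B-1\}$ *light*. Suppose that fewer than $(1-y)B$ indices are light. Put $r_j=a$ for heavy $j$ and $r_j=1$ for light $j$, and write
$$j+r_j=j'+e_jB,\qquad 0\le j'<B .$$
The map $j\mapsto j'$ has a cycle. Let this cycle have $t$ heavy and $u$ light indices, and let $s$ be the sum of $e_j$ over it. Then
$$ta+u=sB .$$
The left side is positive and $u<B$, so $t\ge1$. Also $s-ta/B=u/B<1-y$. By Definition 2, $s/t\le E(a/B,y)$.

Let $F(k)=\mu_0+\dots+\mu_{k-1}$. By hypothesis, $F(j+r_j)-F(j')\le e_jH$. On the cycle, $j$ and $j'$ run through the same set. Summing over the cycle therefore gives
$$\sum_j\big(F(j+r_j)-F(j)\big)\le sH .$$
Every term on the left is nonnegative, and $t$ of them exceed $E(a/B,y)H$. Hence $s/t>E(a/B,y)$, a contradiction. $\square$

**Proof of Theorem 7.** Choose a constant $B$ so large that $P=\lceil\rho(B+1)\rceil+2$ satisfies $P/B<\rho'$. Put $a=P-B$ and $b=\lfloor l/(B+1)\rfloor$. For large $C$ we have $b\ge\rho(B+1)$, and so
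$$L\le\rho(B+1)(b+1)\le(P-1)b .$$
Thus (3) holds. Choose $0<y<\theta_0<\theta_1<\theta$ with $\theta-y\le\rho'-P/B$, and set
$$\Lambda_0=\frac{aB}{\theta_0-y},\qquad H=\ln n+B\ln\Lambda_0,\qquad T=E(a/B,y)\,H .$$

Consider the sequence $\mu_j=\mu(i+jb)$, $0\le j\le a+B-2$. It has $a$ runs of $B$ consecutive terms. By Lemma 9, it satisfies the hypothesis of Lemma 10 for all but a fraction $aB/\Lambda_0=\theta_0-y$ of the positions $i$. When it does, at most $yB$ of the numbers $S(i),S(i+b),\dots,S(i+(B-1)b)$ exceed $T$. Averaging over $i$, we find that $S(i)>T$ for at most $\theta_0n$ positions.

For large $C$ we also have $Pb\le n/\Lambda$, so Lemma 8 applies. By Lemma 1,
$$1+E(a/B,y)=E(P/B,y)\le E(\rho',\theta).$$
Hence $e^Tn/b=O(n^{E(\rho',\theta)}/l)$. The running time is polynomial in $n$ and $Z$, and so in $n$. $\square$

**Corollary 11** *Fix $\rho>1$ such that $k\rho-\theta$ is not an integer for any integer $k\ge1$. Write $E=E(\rho,\theta)=s/t$ in lowest terms. Let $C\log n\le l\le n^{1/t}/C$, where $C$ is a sufficiently large constant.*

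*(i) If $E>\rho$, then $m(n,l,\lfloor\rho l\rfloor)=\Theta(n^E/l)$. For each $\theta$, this case covers all but countably many $\rho$.*

*(ii) If $E=\rho$, then $m(n,l,\lfloor\rho l\rfloor)$ is $\Omega(n^\rho/l)$ and $O(n^{\rho+\eta}/l)$ for every fixed $\eta>0$, where $C$ may depend on $\eta$.*

**Proof.** Combine Theorems 2 and 7 with Lemma 1. $\square$

**Remark 1.** If $\theta$ is less than the fractional part of $\rho$, then $E(\rho',\theta)=\lceil\rho\rceil$ for all $\rho'$ near $\rho$, and $t=1$. The bound $\Theta(n^{\lceil\rho\rceil}/l)$ then holds in the whole range $C\log n\le l\le n/C$.

**Remark 2.** The coin in step (4) only spends the unused allowance of false positives. If we take $\xi=\zeta$ and run the proof with $\epsilon$ in place of $\theta$, the coin disappears. The hypothesis is then a finite set of strings, as in [7], and the exponent is $E(\rho',\epsilon)$. This is often the same exponent, for instance in Remark 1 and throughout the table in Section 1.

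### 4.3 Queries Slightly Longer than the Reads

**Theorem 12** *There is a constant $C$ such that, if $n\ge C$, $\log^2n\le l\le\sqrt n$ and $0\le\Delta\le l/C$, then a polynomial time algorithm achieves*
$$m(n,l,l+\Delta)\le C\,\frac{n\log n}{l}\;n^{24\Delta/(\theta l)} .$$
*In this range, $m(n,l,l+\Delta)\le(n/l)\log^{O(1)}n$ if and only if $\Delta=O(l\log\log n/\log n)$.*

**Proof.** Take $b=\max(\Delta,\lceil l/\log n\rceil)$, $B=\lfloor l/b\rfloor-1$ and $a=4$. For large $C$ we have $b\le l/3$, and so $B\ge l/(3b)$. Also $l+2b\le Pb\le2l$. Thus (3) holds, and $Pb\le n/\Lambda$ for large $n$.

By Lemma 9, the average of $S$ is at most $4(\ln n)/B\le12b(\ln n)/l$. Since $S\ge0$, it exceeds $T=24b(\ln n)/(\theta l)$ at no more than $\theta n/2$ positions. Lemma 8 gives a learning algorithm with $O(e^Tn/b)$ examples. The stated bound follows from $l/\log n\le b\le\Delta+2l/\log n$. The last assertion follows from this bound and Theorem 6. $\square$

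In particular, for uniformly placed reads and fixed error rates, $O(n\log n/l)$ examples suffice in this range for queries of length up to $l+l/\log n$.

### 4.4 Assembling from Reads Alone

Negative examples may not be available in a laboratory. One can then ask how long an assembly must be in order to contain most of the long substrings of the target. The same function gives the answer.

**Corollary 13** *Fix $\rho'>\rho>1$ and $0<\epsilon<1$, and write $E(\rho,\epsilon)=s/t$ in lowest terms. Call a set of strings adequate if a query drawn from $D_L(c)$ occurs in one of its members with probability at least $1-\epsilon$. There is a constant $C$ such that, for $n\ge C$, $C\log n\le l\le n^{1/t}/C$ and $L=\lfloor\rho l\rfloor$:*

*(i) If an algorithm is given the $l$-spectrum and outputs a set of total length at most $n^{s/t}/C$, then on some target its output is adequate with probability less than $1/2$.*

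*(ii) From $O(n/l)$ reads, one can compute in polynomial time a set of total length $O(n^{E(\rho',\epsilon)})$ that is adequate with probability at least $1-\delta$.*

**Proof.** For (i), choose $\zeta>0$ so small that $s-t\rho<1-\theta$. Then $E(\rho,\theta)=s/t$, and we use the targets in the proof of Theorem 2. For these, $RK=\Omega(n^{s/t})$. A set of total length at most $\zeta RK$ contains at most $\zeta RK$ of the strings $Q(v,o)$ as substrings. So the hypothesis that accepts its substrings has $\bar\phi\le\zeta$, and (2) holds whenever the set is adequate. By Lemmas 3 and 4, this has probability at most $e^{-\sigma M}<1/2$.

For (ii), run steps (1) and (2) with the parameters of Theorem 7, using $\epsilon$ in place of $\theta$. Lemma 8(i) shows that the candidates are adequate with the required probability. Their total length is at most $ZPb=O(ne^T)$. $\square$

## 5 Concluding Remarks, Objections, and Open Problems

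One may object that our targets are far more repetitive than real molecules. Repetition is unavoidable here, since a target without long repeats can be recovered exactly [4, 7, 11]. The purpose of the learning model, however, is to give guarantees with no assumption on the target. Our results show what such a guarantee costs once the queries outgrow the reads.

One may also object that the negative examples are chosen by an adversary, as Valiant's model permits. Corollary 13 shows that the same obstacle appears without them, as a lower bound on the length of the assembly. In neither form does additional sequencing help: $O(n/l)$ reads are enough for Theorem 7, and the entire spectrum does not defeat Theorem 2.

Several questions remain. When $t\ge2$ and $l$ is much larger than $n^{1/t}$, Theorem 7 still holds, but our construction can no longer use gap lengths over their full range. We do not know the exponent there. For the exceptional values of $\rho$ we have not determined the exact order. In particular, for $L=2l$ we know the exponent but not whether logarithmic factors are needed. Finally, our reads contain no errors. It would be interesting to know whether the same staircase governs the $k$-approximate version of string learning defined in [7].
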